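# The Price of Topic Overlap in Real-time Topic-aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic-aware influence maximization asks for $k$ influential seeds for a given mixture of topics. Chen, Lin and Yang answer such queries in real time from a short pre-computed summary of each topic. Their guarantees assume that the topics share no nodes, or that influence is sub-additive across topics. We determine how far this approach extends in the topic-aware independent cascade model. Suppose that at most $b$ known nodes are shared between topics and that a query mixes at most $D$ topics, where $2\le D\le b$. Suppose also that the summary size and the number of nodes inspected online are polynomial in $b$, $k$ and the logarithm of the network size. Then the best worst-case approximation ratio is $\Theta(1/\alpha)$, where

$$\alpha=\max\Big\{1,\ \min\big\{b/k,\ \sqrt{Db/k},\ \sqrt b\big\}\Big\}.$$

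The lower bound needs no complexity assumption, and a polynomial-time algorithm matches it. For two topics and $b\ge k$, the optimal ratio is $\Theta(\sqrt{k/b})$, while both algorithms of Chen, Lin and Yang can fall to $O(k/b)$.

## 1 Introduction

Influence maximization looks for $k$ seed nodes in a social network whose cascade reaches as many nodes as possible in expectation [12]. Who influences whom depends on the subject. In the topic-aware independent cascade (TIC) model [4], each topic therefore has its own edge probabilities, and an item spreads according to a mixture of them.

Solving the problem afresh for every item is slow. Chen, Lin and Yang [7] preprocess each topic by itself and combine the results online. Their Marginal Influence Sort (MIS) algorithm reproduces the greedy algorithm on pre-computed coefficients when no node takes part in two topics. Their Best Topic Selection (BTS) algorithm has a guarantee proportional to $1/c$ when the spread is $c$-sub-additive. Topics overlap in both of the datasets they analyze, slightly in one and heavily in the other. This raises the question of what per-topic preprocessing can guarantee as the overlap grows.

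We answer this question for the TIC model. Let $n$ be the number of nodes, $b$ a bound on the number of shared nodes, and $D$ a bound on the number of topics in an item. Call a scheme *compact* if its summary size and the number of nodes it inspects online are polynomial in $b,k,D$ and $\log n$. Our contributions are as follows.

(a) With two topics, BTS and MIS have worst-case ratio $O(k/b)$ (Section 3).

(b) For $2\le D\le b$, every compact scheme has ratio $O(1/\alpha)$, even with unlimited computation (Section 4). For two topics, a ratio $\gamma>120\sqrt{k/b}$ needs summary size or online work $2^{\Omega(\gamma^2b)}/b^{O(1)}$. These bounds also hold for joint preprocessing with the same space per topic, if the network may have exponentially many topics.

(c) The factor $1/c$ in the guarantee of BTS cannot be improved by any scheme whose summary size times online work is at most $n^{1-\varepsilon}$ (Section 4.4).

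(d) A compact scheme with polynomial-time preprocessing achieves ratio $\Omega(1/\alpha)$ (Section 5). It needs no sub-additivity, and it never touches the network online.

Thus compact schemes can keep a constant ratio exactly as long as $b=O(k)$. These are worst-case statements, and they do not conflict with the experiments in [7].

## 2 Preliminaries

### 2.1 Topic-aware independent cascade model

Let $G=(V,E)$ be a directed graph with $n\ge k$ nodes and edge probabilities $p$. Each edge $e$ is *live* independently with probability $p(e)$. The *spread* $\sigma(S,p)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular in $S$ [12], and monotone in $p$ [7]. For any nonnegative monotone submodular function, the greedy algorithm is a $(1-1/e)$-approximation under a cardinality constraint [13].

The TIC model has $d$ topics with probabilities $p_1,\dots,p_d$. An *item* is a probability vector $I=(\lambda_1,\dots,\lambda_d)$, and it spreads with $p=\sum_i\lambda_ip_i$. We write $D_I^+=\{i:\lambda_i>0\}$ and $\mathrm{OPT}=\max_{|S|\le k}\sigma(S,p)$, and we drop the argument $p$ when the item is clear.

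The spread is *$c$-sub-additive* if $\sigma(S,p)\le c\sum_{i\in D_I^+}\sigma(S,\lambda_ip_i)$ for every item and every $S$ with $|S|\le k$.

### 2.2 Overlap and preprocessing schemes

Let $V_i$ be the set of endpoints of edges with $p_i>0$. A node is *shared* if it lies in at least two of the sets $V_i$. Let $B$ be the set of shared nodes, and call $U_i=V_i\setminus B$ the *private* nodes of topic $i$. The fully separable networks of [7] are those with $B=\emptyset$.

A *scheme* for parameters $(b,k,D)$ has two stages, which may share random bits.

- **Preprocessing.** For each topic $i$, it computes a summary of $s\ge1$ bits from $V$, $B$ and $p_i$.
- **Online processing.** It receives the summaries and an item. It may adaptively *inspect* $T$ nodes, learning their incident edges of positive probability on every topic, with those probabilities. It then outputs a set $S$ of at most $k$ seeds.

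The scheme has *ratio* $\gamma$ if $\mathbb E\,\sigma(S)\ge\gamma\,\mathrm{OPT}$ whenever $|B|\le b$ and $|D_I^+|\le D$. It is *compact* if $s,T\le(b+k+D+\log n)^\nu$ for a constant $\nu\ge 1$. Throughout, $\alpha$ is the quantity defined in the abstract.

## 3 An Observation on BTS and MIS

BTS and MIS fix a set of *landmarks* $x\in[0,1]$ and store the greedy seeds for each $xp_i$. Online, they round each $\lambda_i$ down to a landmark and choose among the corresponding stored seeds. The following example quantifies the alternating structure mentioned in [7].

**Observation 3.1.** *Let $b\ge k$, and suppose that some landmark lies in $(0,1/2]$. Then BTS and MIS have ratio at most $24k/b$ for two topics.*

*Proof.* All edges below have probability 1 on their own topic. Let $t=\lfloor b/k\rfloor$, choose $w$ with $(3/4)^w\le1/(2t)$, and put $A=w+1$.

Take $k$ disjoint chains $u_1,\dots,u_t$. Join $u_j$ to $u_{j+1}$ by $w$ internally disjoint two-edge paths, on topic 1 for odd $j$ and on topic 2 for even $j$. Give each $u_j$ its own $A$ leaves on topic 1. Finally, give each topic $k$ separate out-stars with $4A$ leaves each. Only the nodes $u_j$ can be shared.

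Under $xp_i$ with $x>0$, a star center of topic $i$ has spread $1+4xA$. Any other node has spread at most $1+2xw+2xA$, which is smaller. So only star centers are stored at positive landmarks.

For the item $(1/2,1/2)$, any $k$ centers have spread $k(1+2A)\le3kA$. Each $u_1$ activates its whole chain with probability at least $1/2$, so $\mathrm{OPT}\ge ktA/4$. The ratio is at most $12/t\le24k/b$. ∎

## 4 Lower Bounds for Preprocessing

The hard networks have several *seed topics*, whose nodes reach different subsets of $B$, and one *audience topic*, which decides which part of $B$ is valuable. A seed topic cannot tell which of its nodes will matter, and it has too many to list.

We make each candidate seed reach many shared nodes, each with small probability. This allows exponentially many nearly orthogonal kinds of seeds even when $b/k$ is a constant.

### 4.1 Two tools

Let $\Omega=[rq]\times[q]$. A *word* is a subset of $\Omega$ with exactly one element in each of the $rq$ rows.

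**Lemma 4.1.** *Let $r\ge1$ and $\ell\ge6$ be integers, and let $q>\ell$ be a power of two. There are $\max\{q,2^r\}^\ell$ words, any two of which share at most $\ell r$ elements.*

*Proof.* We use the Reed–Solomon and Gilbert–Varshamov constructions. Repeating $r$ times the value table of each polynomial of degree at most $\ell$ over $\mathbb F_q$ gives $q^{\ell+1}$ such words.

Alternatively, the fraction of words that share at least $\ell r$ elements with a fixed word is at most $\binom{rq}{\ell r}q^{-\ell r}\le(e/\ell)^{\ell r}\le2^{-\ell r}$. So greedy selection gives $2^{\ell r}$ such words. ∎

The second tool says that a short summary gives little help in finding a node of a requested type. Its proof is the multi-instance argument for algorithms with advice (see, e.g., [8]).

**Lemma 4.2.** *Give each node $v$ of a finite set an independent uniform type $\tau(v)$ from a set of size $M$. A random question, independent of $\tau$, specifies at most one wanted type for each node. Suppose that each (node, type) pair is wanted with probability at most $\pi$.*

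*A deterministic algorithm receives the question and $t\ge1$ bits computed from $\tau$. It then adaptively reads the types of at most $T'$ nodes. The probability that it reads a node having its wanted type is at most $2T'(t\pi+1/M)$.*

*Proof.* Put $\beta=T'(t\pi+1/M)$. For $z\in\{0,1\}^t$, let $\delta_z(\tau)$ be the success probability over the question when the advice is $z$.

Fix $z$, and run the algorithm on $t$ independent questions with the same random $\tau$. Condition on everything seen before some run. At most $tT'$ types are known, and the others are still independent and uniform. The new question wants a known pair with probability at most $tT'\pi$. Each newly read node has its wanted type with probability at most $1/M$. So this run succeeds with conditional probability at most $\beta$.

It follows that $\mathbb E\,\delta_z^t\le\beta^t$. By Jensen's inequality,

$$\big(\mathbb E\max_z\delta_z\big)^t\le\sum_z\mathbb E\,\delta_z^t\le(2\beta)^t.\qquad∎$$

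### 4.2 The hard networks

Fix positive integers $h,r,\ell,M$ and a power of two $q$ such that

$$h\le k,\quad r\ge k':=\lfloor k/h\rfloor,\quad q>\ell\ge6,\quad M\le\max\{q,2^r\}^\ell,\quad rq(q+h)\le b.\tag{1}$$

Note that $k/2\le hk'\le k$. Let $\mathcal C$ consist of $M$ words from Lemma 4.1. There are $h+1$ topics $0,1,\dots,h$, and the item gives each of them weight $\lambda=1/(h+1)$.

**Shared nodes.** Take a set $B$ of $rq(q-1+h)$ nodes. Partition it uniformly at random into $Z,W_1,\dots,W_h$ with $|W_i|=rq$, and put $W=\bigcup_iW_i$.

Independently for each $i\in[h]$, choose a uniform word $\chi_i\in\mathcal C$. Then choose a uniform bijection $\phi_i:\Omega\to Z\cup W_i$ among those that map $\chi_i$ onto $W_i$.

Given $\chi_i$, the law of $\phi_i$ is invariant under permutations of $B$. Hence $\phi_i$ is a uniform injection into $B$, *independent of $\chi_i$*.

**Seed topic $i\in[h]$.** It has $k'M\lceil\ln(kq)\rceil$ *candidates* $v$, with independent uniform types $\tau(v)\in\mathcal C$. For each candidate $v$ and each $\omega\in\Omega$, add $(h+1)^2$ new *relays* $y$ with

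$$p_i(y,\phi_i(\omega))=1,\qquad p_i(v,y)=\begin{cases}1/k'&\text{if }\omega\in\tau(v),\\0&\text{otherwise.}\end{cases}$$

Under the item, $v$ activates each node of $\phi_i(\tau(v))$ with probability

$$1-(1-\lambda^2/k')^{1/\lambda^2}\in\big[1-e^{-1/k'},\ 1/k'\big].\tag{2}$$

**Audience topic 0.** Put $X=(h+4)q$ and $A=(h+1)X$. Reserve $A$ leaves for each node of $B$. A node of $W$ has edges with $p_0=1$ to all its leaves, and a node of $Z$ has such an edge to one of them. An active node of $W$ thus activates $X$ leaves in expectation.

The set of shared nodes is exactly $B$. The node set does not depend on the random choices, and (1) gives $n\le Mb^6$.

**Lemma 4.3.** *If $6bs(T+k)\le M$ on these networks, then the output $S$ of the scheme satisfies $\mathbb E[\sigma(S)/\mathrm{OPT}]\le5\ell/q$.*

*Proof.* Call a candidate of topic $i$ *good* if its type is $\chi_i$.

*The optimum is large.* Split the candidates of each topic into $k'$ equal groups. A group has no good candidate with probability at most $1/(kq)$. So with probability at least $1-1/q$, we can seed one good candidate from each of the $hk'\le k$ groups. By (2), each node of $W$ is then activated with probability at least $1-1/e$. In this case $\mathrm{OPT}\ge hrqX/2$.

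*Other nodes are poor.* In expectation, a candidate activates $(h+1)rq/k'$ relays, at most $rq/k'$ shared nodes, and at most $rq/k'$ leaves of $Z$. Together with the candidate itself, these contribute at most $Xr/k'$.

We have $\phi_i(\Omega)\cap W=\phi_i(\chi_i)$. So a candidate that is not good can reach at most $\ell r$ nodes of $W$, and by (2) its spread is at most $(\ell+1)Xr/k'$. A node that is not a candidate has spread at most $X+2$, which is smaller.

A seed set with no good candidate therefore has spread at most

$$k(\ell+1)Xr/k'\le2(\ell+1)hrX.$$

*Good candidates are rarely found.* Fix the random bits of the scheme and a topic $i\in[h]$, and condition on $\phi_i$. The summary of topic $i$ is now a function of the types of its candidates.

Let the question consist of $\chi_i$ and all the other topics, and let it want type $\chi_i$ at every candidate of topic $i$. The question is independent of those types. Since $\chi_i$ is uniform given $\phi_i$, we may take $\pi=1/M$.

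Each inspection can be answered by reading at most one type. We also read the types of the output candidates of topic $i$. By Lemma 4.2, the output contains a good candidate of topic $i$ with probability at most $2(T+k)(s+1)/M$. Summing over $i$ gives at most $4hs(T+k)/M\le h/b\le1/q$.

Combining the three parts,

$$\mathbb E[\sigma(S)/\mathrm{OPT}]\le\frac{4(\ell+1)}q+\frac2q\le\frac{5\ell}q.\qquad∎$$

### 4.3 The main lower bound

**Theorem 4.4.** *Let $D\ge2$ and let $M$ be an integer. Suppose that a scheme for $(b,k,D)$ satisfies $6bs(T+k)\le M$ on networks with at most $D$ topics and at most $Mb^6$ nodes.*

*(a) If $M\le\max\{b^{\ell/4},\,2^{\ell k/(2D)}\}$ for an integer $\ell\ge6$, then its ratio is at most $20\ell/\alpha$.*

*(b) If $M\le2^t$ for an integer $t\ge k$, then its ratio is at most $120\sqrt{t/b}$.*

*Proof.* (a) We may assume that $\alpha>20\ell$. Put $H=\min\{D,k,b/k\}$, so that $\alpha^2=Hb/k$. Choose

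$$h=\min\{D-1,\,k,\,\lfloor b/k\rfloor\},\qquad r=k',$$

and let $q$ be the power of two in $(\alpha/4,\alpha/2]$. Then $q>5\ell$, and so $q\ge32$.

Since $H/2\le h\le H$, we have $k/(2H)\le r\le2k/H$. Therefore $b/32\le rq^2\le b/2$. Also $hrq\le k\alpha/2\le b/2$, so $rq(q+h)\le b$.

Moreover, $\max\{q,2^r\}^4\ge q^32^r\ge32rq^2\ge b$ and $r\ge k/(2D)$. Hence $M\le\max\{q,2^r\}^\ell$, and (1) holds. By Lemma 4.3, on some network the ratio is at most $5\ell/q\le20\ell/\alpha$.

(b) We may assume that $\sqrt{b/t}>120$. Take $h=1$, $r=t$ and $\ell=6$, and let $q$ be the power of two in $(\frac14\sqrt{b/t},\frac12\sqrt{b/t}]$. Then (1) holds, and the ratio is at most $30/q\le120\sqrt{t/b}$. ∎

For a ratio $\gamma>120\sqrt{k/b}$, apply part (b) with the largest $t$ such that $120\sqrt{t/b}<\gamma$. It shows that $6bs(T+k)\ge2^{\Omega(\gamma^2b)}$ is necessary.

**Corollary 4.5.** *For $2\le D\le b$, a compact scheme with exponent $\nu$ has ratio $O(\nu/\alpha)$.*

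*Proof.* Apply part (a) with $M=\lfloor b^{\ell/4}\rfloor$. We may assume that $\alpha>20\ell$, so $k,\ell\le b$ and $\log n=O(b\log b)$. Then $6bs(T+k)\le b^{O(\nu)}$, with an exponent independent of $\ell$. Some $\ell=O(\nu)$ therefore satisfies the hypothesis. ∎

Chen, Lin and Yang measure separation by the coefficient $|V_i\cap V_j|/\min\{|V_i|,|V_j|\}$ and its thresholded variants. A small value of this coefficient gives no protection. Adding $M$ isolated edges to each topic brings it below $b/M$ and leaves the proof of Lemma 4.3 unchanged.

### 4.4 Joint preprocessing and sub-additivity

One might hope to escape the lower bound by letting the preprocessing see all topics at once. This does not help when there are many topics.

**Theorem 4.6.** *Theorem 4.4 and Corollary 4.5 also hold when the summaries are replaced by one index of $ds$ bits computed from the whole network. In this version the hard networks have $d\le2b^b$ topics and $Mb^{O(b)}$ nodes.*

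*Proof.* Keep $B$. Create a seed topic for each of the $d_1\le b^b$ injections $\Omega\to B$, with independent types. Create an audience topic for each possible set $W$. There are $\binom{|B|}{|Z|}\le d_1$ audience topics, because $|Z|\le|\Omega|$. Thus $d\le2d_1$.

Draw $W$ and the pairs $(\phi_i,\chi_i)$ as before, and query the uniform mixture of the corresponding $h+1$ topics. Private nodes of all other topics have spread 1, so the first two parts of the proof of Lemma 4.3 are unchanged.

For the third part, apply Lemma 4.2 to all candidates at once. The question wants type $\chi_i$ at the candidates of topic $\phi_i$, so $\pi=h/(d_1M)$ and $t=ds$. A good candidate is found with probability at most

$$2(T+k)(2hs+1)/M\le6hs(T+k)/M\le1/q.$$

The choice of parameters is the same. In Corollary 4.5 we still have $\log n=O(b\log b)$. ∎

Under $c$-sub-additivity, BTS has ratio $(1-1/e)/(c\,|D_I^+|\,\mu_{\max})$ [7]. Here $\mu_{\max}$ is the largest ratio between the greedy spreads of a topic at consecutive landmarks. The dependence on $c$ is optimal.

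**Theorem 4.7.** *Fix $c$, $k$ and $\varepsilon>0$. Consider a scheme for two topics and arbitrary overlap with $s(T+k)\le n^{1-\varepsilon}$ for all large $n$. Its ratio on $c$-sub-additive networks is at most $660/c$. This holds even on networks where $O(\log n)$ landmarks give $\mu_{\max}\le7$.*

*Proof.* We may assume that $c>660$. Take $h=1$, $\ell=6$, a power of two $q\in(c/22,c/11]$, $M=2^r$ and $b=rq(q+1)$. For large $r$ we have $6bn^{1-\varepsilon}\le M$. Lemma 4.3 then bounds the ratio by $30/q\le660/c$.

Topic 0 only attaches at most $A=10q$ leaves to a node. So for every item with $\lambda_1>0$,

$$\sigma(S,p)\le(1+10q)\,\sigma(S,\lambda_1p_1)\le c\,\sigma(S,\lambda_1p_1).$$

The case $\lambda_1=0$ is trivial, so the spread is $c$-sub-additive.

Paths within one topic have at most two edges, so halving a coefficient divides any spread by at most 4. Take as landmarks 0 and the powers of $1/2$ down to the first one below $n^{-3}$. Between that last power and 0, a spread changes by at most 1. Hence $\mu_{\max}\le4/(1-1/e)<7$. ∎

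## 5 A Matching Preprocessing Based Algorithm

A private seed is useful in two ways: it reaches private nodes directly, and it reaches shared nodes. For the first purpose we store greedy seed sets, as MIS does. For the second we store a small set of private nodes that cover $B$ so well that no other private node adds much. What a seed does add can be recovered by seeding shared nodes. We call the algorithm *Shared Node Cover* (SNC).

Let $N=4Dn^3$ and $\Lambda=\{0,1/N,\dots,1\}$. Round down to $\Lambda$ every $\lambda_i$, and every $p_i(e)$ with $e\in B\times B$. Each mixed edge probability drops by at most $(D+1)/N\le1/(2n^3)$. So every spread drops by at most $1/2$, and OPT by at most a factor of 2. Until the proof of Theorem 5.4, $\sigma$ and OPT refer to the rounded instance.

Let $E_i$ be the set of edges with $p_i>0$ and an endpoint in $U_i$. These sets are disjoint, and every other edge of positive probability lies inside $B$. A *realization* of topic $i$ gives each $e\in E_i$ an independent uniform label $\xi_e\in(0,1]$. The edge is *live at $x$* if $\xi_e\le xp_i(e)$.

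A topic with $U_i=\emptyset$ stores only $B$ and its probabilities inside $B$. We omit such topics from the per-topic constructions and sums below.

### 5.1 Selecting the candidate seeds

For $S\subseteq U_i$, let $C_i^x(S)$ be the set of nodes reachable from $S$ by paths that are live at $x$ and whose nodes, except possibly the last, lie in $U_i$. Define

$$f_i^x(S)=\mathbb E\,|C_i^x(S)\cap B|,\qquad g_i^x(S)=\mathbb E\,|C_i^x(S)\cap U_i|.$$

Let $\hat f_i^x$ and $\hat g_i^x$ be the corresponding averages over one fixed collection of independent realizations. All four functions are monotone and submodular in $S$, and nondecreasing in $x$.

By Hoeffding's inequality, $\mathrm{poly}(n,D)$ realizations make both averages accurate to within $1/2$ for all $S\subseteq U_i$ and all $x\in\Lambda$, except with probability $1/(40D)$. We assume this event.

Put $m=\max\{1,\sqrt{\min\{D,k\}\,b/k}\}$. We build two sets of private nodes by scanning $x\in\Lambda$ in increasing order.

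- **The cover $P_i$.** Start with $P_i=\emptyset$. At each $x$, as long as some $v\in U_i$ has $\hat f_i^x(P_i\cup\{v\})-\hat f_i^x(P_i)>m$, add it to $P_i$.
- **The local seeds $L_i$.** For each $1\le j\le\min\{k,|U_i|\}$ and each $x$, compute the greedy $j$-set for $\hat g_i^x$. Keep it, and record its value, if $x=0$ or if its value is more than twice the last value recorded for this $j$. Let $L_i$ be the union of the kept sets.

The point of the next lemma is that one small cover serves all coefficients at once.

**Lemma 5.1.** *For every $x\in\Lambda$:*

*(a) $|P_i|\le b/m$, and $f_i^x(P_i\cup\{v\})-f_i^x(P_i)\le2m$ for all $v\in U_i$.*

*(b) $|L_i|\le k^2(1+\log_2n)$. For each $S\subseteq U_i$ with $|S|\le k$, some $S'\subseteq L_i$ of the same size has $g_i^x(S')\ge g_i^x(S)/8$.*

*Proof.* (a) During the scan, $\hat f_i^x(P_i)$ stays in $[0,b]$. It does not decrease when $x$ grows, and it increases by more than $m$ at each insertion. Hence $|P_i|\le b/m$.

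When the scan leaves $x$, all marginal values of $\hat f_i^x$ are at most $m$. By submodularity, this remains true for the final $P_i$. The true marginal values are then at most $m+1\le2m$.

(b) Recorded values lie in $[1,n]$, so at most $1+\log_2n$ sets are kept for each $j$. For nonempty $S$, let $S'$ be the last $|S|$-set kept at or before $x$. Then $\hat g_i^x(S')\ge\frac12(1-1/e)\,\hat g_i^x(S)$.

On nonempty sets, $g_i^x$ and $\hat g_i^x$ are both at least 1, so they agree within a factor of $3/2$. The claim follows from $\frac49\cdot\frac12(1-1/e)>\frac18$. ∎

Let $K_i=B\cup P_i\cup L_i$, which has size at most $\kappa=2b+k^2(1+\log_2n)$. For an item $I$, put

$$K=B\cup\bigcup_{i\in D_I^+}K_i,\qquad\Gamma=\max\{\sigma(S):S\subseteq K,\ |S|\le k\}.$$

**Lemma 5.2.** $\mathrm{OPT}\le k+14\alpha\Gamma$.

*Proof.* Splitting a set $Y\subseteq K$ into pieces of size at most $k$ gives

$$\sigma(Y)\le(1+|Y|/k)\,\Gamma.\tag{3}$$

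Let $S^*$ be optimal. Put $S_i=S^*\cap U_i$ for $i\in D_I^+$, and $S=\bigcup_iS_i$. Seeds outside $B\cup S$ activate only themselves. Since the $U_i$ are disjoint, the union of the sets given by Lemma 5.1(b) shows that

$$\sum_i g_i^{\lambda_i}(S_i)\le8\Gamma.\tag{4}$$

Write $C(S)=\bigcup_iC_i^{\lambda_i}(S\cap U_i)$, and likewise for other sets of private nodes. A node reached from $S$ is either a private node of $C(S)$ or is reached from $B$. By (3) and (4),

$$\mathrm{OPT}\le k+(9+b/k)\,\Gamma.\tag{5}$$

For a second bound, let $P$ be the union of the covers $P_i$ with $S_i\ne\emptyset$. There are at most $\min\{D,k\}$ of them, so $|P|\le\min\{D,k\}\,b/m\le km$.

Determine $C(S)$ and $C(P)$ by a search that reveals only the edges leaving private nodes of $C(S\cup P)$. Let $Y=(C(S)\setminus C(P))\cap B$. Summing Lemma 5.1(a) over the seeds in $S$ gives $\mathbb E|Y|\le2mk$.

Consider a node $z$ that is reached from $S$, is not reached from $P$, and is not a private node of $C(S)$. On a live path from $S$ to $z$, let $y$ be the last node in $C(S\cup P)$. Then $y\notin C(P)$. If $y$ were private, then $y\ne z$, and its successor would also lie in $C(S)$. So $y\in Y$, and the rest of the path uses only unrevealed edges.

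Given the search, the unrevealed edges keep their original independent distribution. The conditional expected number of such nodes $z$ is therefore at most $\sigma(Y)$. By (3) and (4),

$$\sigma(S)\le\sigma(P)+8\Gamma+\mathbb E\,\sigma(Y)\le(1+m)\Gamma+8\Gamma+(1+2m)\Gamma.$$

Adding $\sigma(S^*\cap B)\le\Gamma$ gives $\mathrm{OPT}\le k+(11+3m)\Gamma$. The lemma follows from this bound and (5), because $\alpha=\min\{m,\max\{1,b/k\}\}$. ∎

### 5.2 Estimating the spread from the summaries

It remains to choose seeds from $K$ without access to the network. Put $\eta=1/(100D\kappa)$ and $R=\lceil4D\kappa/\eta^2\rceil$.

Let $w_i(x)\in[1,n]$ be the expected number of nodes of $U_i$ reachable from $K_i$ through edges of $E_i$ that are live at $x$. Compute an empirical average $\hat w_i$ over fresh realizations, so that it is within $\eta$ of $w_i$ on all of $\Lambda$ except with probability $1/(40D)$. We assume this event too.

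The function $\hat w_i$ is nondecreasing, so $\lfloor\log_2\hat w_i\rfloor$ divides $\Lambda$ into at most $1+\log_2n$ intervals. Their right endpoints are the landmarks of topic $i$. If $x_i$ is the least landmark with $x_i\ge\lambda_i$, then

$$\hat w_i(x_i)\le2\hat w_i(\lambda_i)\le3w_i(\lambda_i).\tag{6}$$

We store two kinds of tables.

- A *plain table* comes from one realization. For each $u\in K_i$ and $u'\in B$, it lists the least $x\in\Lambda$ at which $u$ reaches $u'$ within $E_i$, or $\infty$ if there is none.
- A *target table* for a landmark $x$ comes from a realization and a uniform target $z\in U_i$, jointly conditioned on $K_i$ reaching $z$ within $E_i$ at $x$. It lists the same values for $u'\in B\cup\{z\}$. Rejection sampling produces one in at most $n$ expected attempts.

Online, we form $R$ *plain trials*. The $j$-th uses the $j$-th plain table of each topic in $D_I^+$, read at $\lambda_i$, and a fresh sample of the edges inside $B$. For each $i\in D_I^+$ we also form $R$ *target trials*, which use topic $i$'s target tables for $x_i$ in place of its plain tables.

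Cutting a path at its shared nodes leaves edges inside $B$ and pieces that lie within single sets $E_i$. So a trial determines which nodes of $K$ reach each shared node, and which reach the target.

For $S\subseteq K$, let $\hat a_u(S)$ be the fraction of plain trials in which $S$ reaches $u\in B$. Let $\hat a_i(S)$ be the fraction of topic $i$'s target trials in which $S$ reaches the target. Define the weighted coverage function

$$\hat\sigma(S)=\sum_{u\in B}\hat a_u(S)+\sum_{i\in D_I^+}\hat w_i(x_i)\,\hat a_i(S).$$

**Lemma 5.3.** *For a fixed item, with probability at least $0.99$, every $S\subseteq K$ satisfies $|\hat\sigma(S)-\sigma(S)|\le\Gamma/25$.*

*Proof.* We may assume that $K\ne\emptyset$, so $\Gamma\ge1$. Let $a_u$ and $a_i$ be the expectations of $\hat a_u$ and $\hat a_i$.

If $S$ reaches $z\in U_i$, the last piece of the path shows that $K_i$ reaches $z$ within $E_i$ at $\lambda_i$, and hence at $x_i$. The conditioning in the target tables thus discards no successful outcome, and

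$$\sigma(S)=\sum_{u\in B}a_u(S)+\sum_{i\in D_I^+}w_i(x_i)\,a_i(S).$$

By Hoeffding's inequality, all the fractions are within $\eta$ of their expectations for all $S\subseteq K$, except with probability $2^{D\kappa+1}(b+D)e^{-2R\eta^2}\le0.01$.

Also $|B|+\sum_iw_i(\lambda_i)\le\sigma(K)\le D\kappa\Gamma$. By (6), the total error is at most $3\eta D\kappa\Gamma+D\eta\le\Gamma/25$. ∎

### 5.3 The Shared Node Cover (SNC) algorithm

> **Preprocessing of topic $i$**
>
> 1. Compute $P_i$ and $L_i$. Store $B$, $K_i$ and the rounded $p_i$ on $B\times B$.
> 2. Store $R$ independent plain tables.
> 3. For each landmark $x$, store $x$, $\hat w_i(x)$ and $R$ independent target tables.
>
> **Online processing of item $I$**
>
> 1. Round $I$ down to $\Lambda$ and build $\hat\sigma$.
> 2. Run the greedy algorithm on $\hat\sigma$ over $K$ with budget $k$.
> 3. Pad the result to $k$ nodes if necessary, and return it.

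**Theorem 5.4.** *For all $b,k,D$, SNC has ratio at least $1/(65\alpha)$. It inspects no nodes, and its summary size and online time are polynomial in $b,k,D$ and $\log n$. Its expected preprocessing time per topic is polynomial in $n,b$ and $D$.*

*Proof.* A summary consists mainly of $O(R\log n)$ tables, each of $O(\kappa^2\log N)$ bits. The resource bounds follow from the construction.

With probability at least $0.94$, all estimates for the topics in $D_I^+$ are accurate and the conclusion of Lemma 5.3 holds. The greedy set then has spread at least

$$(1-1/e)\tfrac{24}{25}\Gamma-\tfrac1{25}\Gamma\ge\Gamma/2.$$

After padding, its spread is also at least $k$. By Lemma 5.2, it is at least a $1/(29\alpha)$ fraction of the rounded optimum, and so a $1/(58\alpha)$ fraction of the true optimum. Undoing the rounding can only increase the spread of the output. Finally, $0.94/58>1/65$. ∎

Corollary 4.5 and Theorem 5.4 together show that, for $2\le D\le b$, the optimal ratio of compact schemes is $\Theta(1/\alpha)$.

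## 6 Related Work

Barbieri, Bonchi and Manco [4] introduced the TIC model. Besides [7], online queries were studied by Aslay et al. [1], who index solutions of earlier queries, and by S. Chen et al. [6], who combine stored solutions with a pruned search of the network. These works concern algorithms, and we know of no earlier bounds on the achievable ratio in terms of topic overlap. Požar [14] bounds the size of *exact* summaries of independent cascades across a vertex separator. Our bounds concern approximate seed selection.

The closest lower bounds are for distributed maximum coverage. Indyk et al. [10] show that small composable core-sets lose a factor $\tilde\Omega(\sqrt k)$. Assadi and Khanna [2] prove a loss of $k^{\Omega(1)}$ for general one-round protocols with small messages. We take from this line of work, including [9], the idea of hiding a special set in a family with small intersections.

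Those coverage bounds need many machines, since two machines obtain a constant ratio by sending their greedy solutions. In our setting two topics already suffice, because one topic's seeds reach the other's audience. Our use of weak edges also gives exponential size bounds when $b/k$ is a large constant.

On the algorithmic side, square-root losses of a similar kind appear in universal set cover [11] and in sketches of valuation functions [3]. Our cover adapts the greedy covering idea behind such results to correlated cascades and to all mixing coefficients at once. The target tables adapt the random-target sampling of Borgs et al. [5].

## 7 Future Work

Theorem 4.4(b) limits summaries of size about $2^t$ to ratio $O(\sqrt{t/b})$ for $t\ge k$. We do not know whether this is attainable when $t$ is much larger than $k$. Our hard networks are directed and have large total incoming probabilities, so overlap may cost less in undirected networks or in the linear threshold model. It would also be useful to test whether adding the covers $P_i$ to the candidates of MIS improves its spread on real data.

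## References

[1] Ç. Aslay, N. Barbieri, F. Bonchi, R. Baeza-Yates. Online topic-aware influence maximization queries. EDBT 2014.

[2] S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018. arXiv:1801.02793.

[3] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA 2012.

[4] N. Barbieri, F. Bonchi, G. Manco. Topic-aware social influence propagation models. Knowledge and Information Systems, 2013.

[5] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[6] S. Chen, J. Fan, G. Li, J. Feng, K.-L. Tan, J. Tang. Online topic-aware influence maximization. PVLDB 8(6), 2015.

[7] W. Chen, T. Lin, C. Yang. Real-time topic-aware influence maximization using preprocessing. arXiv:1403.0057, 2014.

[8] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.

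[9] S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC 2014.

[10] P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS 2014.

[11] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC 2005.

[12] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[13] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14, 1978.

[14] M. Požar. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960, 2026.
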